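# The Size of Stochastic Memory Needed to Model a POMDP

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agent in a Partially Observable Markov Decision Process (POMDP) can predict its environment by maintaining a belief over the hidden state. Beliefs usually take infinitely many values, so an agent with finite memory has to accept some error. How quickly this error falls as memory is added is a basic measure of the difficulty of the environment.

Ivanov [9] classifies POMDPs by the memory functions they admit. A memory function may be deterministic or stochastic, and is judged by its model error, its $Q^*$ error or its return. The predictions of a stochastic memory are averaged over its own random transitions. Under this convention, Ivanov exhibits a POMDP in which two stochastic states predict perfectly and finite deterministic memory is useless. That POMDP has a continuum of observations, and it is built so that the memory can copy a hidden Markov chain without ever applying Bayes' rule. This leaves a question: *in an ordinary finite POMDP, where observations are evidence, how many stochastic memory states does model error $\epsilon$ require?*

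When the transition probabilities are positive, the familiar constructions use a number of states polynomial in $1/\epsilon$. These include history windows [10], rounded beliefs [5] and particle filters [4]. The closest result is due to Feng and Meng [5]. For positive hidden Markov models with $n$ states they give a deterministic predictor with $O(\epsilon^{-(n-1)})$ states. For $n=2$ they prove a polynomial lower bound, which persists if the machine may use private randomness after it has read the history. Randomized updates are known to save memory in hypothesis testing [7]. Other recent work bounds the return lost by finite controllers [11] and constructs linear filters for nearly deterministic dynamics [17]. None of these determines the cost of model error for stochastic memory.

This work determines that cost up to a constant factor.

- Every $n$-state POMDP with positive transitions has a stochastic memory with $O(\log^{n-1}(1/\epsilon))$ states and model error $\epsilon$ on all trajectories (Theorem 3.1).
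- For almost every $n$-state POMDP with at least two observations, this order is necessary, and deterministic memory needs $(1/\epsilon)^{\Theta(1)}$ states (Theorem 4.6 and Proposition 4.7).
- The saving does not pass from models to values. In one six-state POMDP, two stochastic states give model error zero, but $Q^*$ error $\epsilon$ needs $\Omega(\epsilon^{-0.38})$ stochastic states (Theorem 5.1).

An exponential advantage for stochastic memory is therefore the typical case. It needs $(n-1)\log_2\log(1/\epsilon)+O(1)$ bits, where deterministic memory needs $\Theta(\log(1/\epsilon))$ bits.

## 2 Background

### 2.1 POMDPs and Beliefs

A POMDP has states $S=\{1,\dots,n\}$ with $n\ge2$, finite action and observation sets $A$ and $O$, rewards $R(s,a)$, and a discount $\gamma\in(0,1)$. Action $a$ has transition matrix $P_a$. On arriving in $s$ by action $a$, the agent sees $o$ with probability $\Phi(o|s,a)$. The initial state and observation have an arbitrary joint distribution. The POMDP is *positive* if all entries of every $P_a$ are positive.

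A *letter* is a pair $\sigma=(a,o)$ for which
$$T_\sigma=P_a\operatorname{diag}\Phi(o|\cdot,a)$$
is nonzero. For a word $w$, let $T_w$ be the product of the matrices of its letters. A partial trajectory $\tau$ is a possible initial observation $o_0$ followed by a word $w$. In a positive POMDP every word can occur.

Let $\Delta$ be the simplex of row vectors, with vertices $e_s$, and let $\mathbf 1$ be the all-ones column. The belief after $\tau$ is
$$b(\tau)=\varphi_w(b_{o_0}),\qquad \varphi_w(x)=\frac{xT_w}{xT_w\mathbf 1},$$
where $b_{o_0}$ is the belief after $o_0$ alone. Note that $\varphi_{uv}=\varphi_v\circ\varphi_u$.

Throughout, $D=n-1$. Constants $C,c>0$ may depend on the POMDP and change from line to line. Asymptotic statements are for $\epsilon\to0$.

### 2.2 Memory Functions and Their Errors

A memory function consists of a finite set $M$, an initial distribution depending on $o_0$, and an update $\mu:M\times A\times O\to\Delta M$. Its size is $|M|$. It is deterministic if all these distributions are point masses. Letting the memory receive each observation one step later changes sizes only by a constant factor.

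Following [9], a readout $f$ on $M\times O\times A$ is lifted to trajectories by
$$[f](\tau,a)=\mathbb E\,f(m,o,a).$$
Here $o$ is the last observation of $\tau$, and $m$ is the random state reached by feeding $\tau$ to the memory.

The memory has *model error* at most $\epsilon$ if there are readouts $f_P$, valued in $\Delta O$, and $f_R$, valued in $\mathbb R$, such that for all $\tau$ and $a$
$$\|[f_P](\tau,a)-\Pr(\cdot|\tau,a)\|_1\le\epsilon,\qquad |[f_R](\tau,a)-\mathbb E[R(s,a)|\tau]|\le\epsilon .$$
It has *$Q^*$ error* at most $\epsilon$ if some real readout satisfies $|[f]-Q^*|\le\epsilon$ everywhere. Here $Q^*(\tau,a)$ is the optimal action value of an agent that remembers everything.

Both lower bounds for stochastic memory start from the usual Hankel rank argument.

**Lemma 2.1.** *In a positive POMDP, fix an action $a$ and a continuous function $G$ on $\Delta$. Suppose a $k$-state memory has a readout with $|[f](\tau,a)-G(b(\tau))|\le\epsilon$ for all $\tau$. Then, on the closure of the reachable beliefs, all functions $G\circ\varphi_v$ with $v$ nonempty lie within uniform distance $\epsilon$ of one linear space of dimension at most $k$.*

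*Proof.* For each $x$ in the closure, choose trajectories whose beliefs tend to $x$. Pass to a subsequence along which the memory distributions converge, say to $\pi_x$. Let $f_v(m)$ be the expected readout after reading $v$ from state $m$. Appending $v$ and taking limits gives $|G(\varphi_v(x))-\sum_m\pi_x(m)f_v(m)|\le\epsilon$. Take the span of the $k$ functions $x\mapsto\pi_x(m)$. ∎

### 2.3 Forgetting for Complex Beliefs

Positive filters forget their starting point, even when it is slightly complex. Han and Marcus [6] used this to study entropy rates. We need the following version.

Fix $0<\kappa<1$, put $\rho=1-\kappa^2$, and define
$$\Omega=\{x\in\mathbb C^n: x\mathbf 1=1,\ \|x-\bar x\|_1<\kappa/2\text{ for some }\bar x\in\Delta\}.$$
This is a bounded convex domain in a complex affine space of dimension $D$.

**Lemma 2.2.** *Let $B_\sigma$ be nonzero nonnegative matrices with $B_\sigma(s,t)\ge\kappa B_\sigma(s',t)$ for all $s,s',t$. Define $\varphi_w$ from these matrices and put $r_w=\varphi_w(e_1)$. Let $w$ be nonempty, and let $x,\bar x$ be as in the definition of $\Omega$.*

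1. *If a nonnegative column $\beta$ has $\min\beta\ge\kappa\max\beta$, then $|x\beta|\ge\frac12\bar x\beta$ and $\sum_s|x_s|\beta_s\le\frac32\bar x\beta$.*
2. *The map $\varphi_w$ is holomorphic on $\Omega$, and $|\varphi_w(x)g|\le3\varphi_w(\bar x)g$ for every nonnegative column $g$.*
3. *$\|\varphi_w(x)-r_w\|_1\le6\rho^{|w|}$.*

*Proof.* Part 1 follows from $\sum_s|x_s-\bar x_s|\beta_s\le\frac\kappa2\max\beta\le\frac12\bar x\beta$. It applies to $B_wg$ and to the positive column $B_w\mathbf 1$, which gives part 2.

For part 3, write $w=\sigma_1\cdots\sigma_j$ and $\beta^i=B_{\sigma_{i+1}}\cdots B_{\sigma_j}\mathbf 1$. The stochastic matrices
$$K_i(s,t)=B_{\sigma_i}(s,t)\,\beta^i_t/\beta^{i-1}_s$$
satisfy $K_i(s,t)\ge\kappa^2K_i(s',t)$, so each contracts total variation by a factor $\rho$. Row $s$ of $K_1\cdots K_j$ is $\varphi_w(e_s)$, so $\|\varphi_w(e_s)-r_w\|_1\le2\rho^j$. Finally, $\varphi_w(x)$ is the combination of these rows with weights $x_s\beta^0_s/x\beta^0$. The weights sum to 1, and their absolute values sum to at most 3. ∎

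In a positive POMDP the lemma applies to the $T_\sigma$, with $\kappa$ the smallest transition probability.

## 3 Monomial Memory

Rounding a belief spends states on approximating a point. The memory below spends them on the terms of a power series, and holds a single signed monomial at a time.

Representing a nonlinear map by its action on monomials is Carleman linearization [3]. The resulting tradeoff between dimension and accuracy is familiar for holomorphic transfer operators [2], and simulating analytic functions with coins is the subject of Bernoulli factories [14]. The difficulty here is that all updates and readouts must be probability distributions, with no loss over arbitrarily long trajectories. The classical conversion of linear automata to stochastic ones [16] does not achieve this, because it shrinks the signal at every step.

**Theorem 3.1.** *For every positive POMDP there is a constant $C$ with the following property. For each integer $d\ge1$ there are a stochastic memory with at most $Cd^{\,n-1}$ states and a map $f:M\to\Delta$ such that*
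$$|\mathbb E f(m)_s-b(\tau)_s|\le5\cdot9^{-d}\,b(\tau)_s\qquad\text{for all }\tau\text{ and }s.$$
*In particular, $O(\log^{n-1}(1/\epsilon))$ states suffice for model error $\epsilon$.*

### 3.1 Construction

Let $\mathbb D$ be the open unit polydisc in $\mathbb C^D$. Around a point $r\in\Delta$ use the coordinates
$$x_r(z)=r+\frac{\kappa}{4n}\sum_{i=1}^D z_i(e_i-e_n).$$
For $z\in\mathbb D$ we have $\|x_r(z)-r\|_1<\kappa/2$.

Put $\eta=1/(9D)$, and choose a block length $\ell\ge1$ with $24n\rho^\ell/\kappa\le\eta$. For $|u|=\ell$, define $\psi=\psi_{r,u}$ by
$$\varphi_u(x_r(z))=x_{r_u}(\psi(z)).$$
By Lemma 2.2, each coordinate of $\psi$ is holomorphic and bounded by $\eta$ on $\mathbb D$.

Let $\mathcal H$ be the space of bounded holomorphic functions $h=\sum_\alpha h_\alpha z^\alpha$ on $\mathbb D$ with real coefficients, with the supremum norm. It contains the coordinates of $\psi$. Cauchy's estimate gives $|h_\alpha|\le\|h\|$. A *token* is one of the linear functionals
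$$L_0(h)=h_0,\qquad L_\alpha^\pm(h)=h_0\pm3^{-|\alpha|}h_\alpha\quad(1\le|\alpha|\le d).$$
Every token satisfies $L(1)=1$ and $|L(h)|\le2\|h\|$.

A memory state is a triple $(r,u,L)$. The *center* $r$ is an initial belief or one of the points $r_w$ with $|w|=\ell$. The *buffer* $u$ is a word of length at most $\ell$, and $L$ is a token. There are $2\binom{d+D}{D}-1$ tokens, and the numbers of centers and buffers do not depend on $d$. This gives the stated size.

The memory starts with center $b_{o_0}$, an empty buffer and token $L_0$. It reads a letter $\sigma$ as follows.

- If $|u|<\ell$, it appends $\sigma$ to the buffer.
- If $|u|=\ell$, it moves to $(r_u,\sigma,L')$. To draw $L'$, put $p_\alpha=3^{|\alpha|}L(\psi_{r,u}^\alpha)$ for $1\le|\alpha|\le d$. Choose $L_\alpha^{\operatorname{sign}p_\alpha}$ with probability $|p_\alpha|$, and $L_0$ with the remaining probability.

There are at most $D^j$ multi-indices of degree $j$, and $|p_\alpha|\le2(3D)^{-|\alpha|}$. Hence $\sum_\alpha|p_\alpha|\le2\sum_{j\ge1}3^{-j}=1$, and the update is well defined.

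### 3.2 Accuracy

*Proof of Theorem 3.1.* The center and buffer are determined by $\tau$. For the analysis, define a real point $z$ that starts at $0$ and is replaced by $\psi_{r,u}(z)$ whenever the token is redrawn. Then always $|z_i|\le\eta$ and $b(\tau)=\varphi_u(x_r(z))$. We claim that
$$|\mathbb E L(h)-h(z)|\le9^{-d}\|h\|\qquad\text{for all }h\in\mathcal H.\tag{1}$$

Initially the left side is zero. When the token is redrawn,
$$\mathbb E L'(h)=h_0+\sum_{1\le|\alpha|\le d}h_\alpha\,\mathbb E L(\psi^\alpha),\qquad h(\psi(z))=h_0+\sum_{|\alpha|\ge1}h_\alpha\,\psi(z)^\alpha .$$
Apply (1) to each $\psi^\alpha$, whose norm is at most $\eta^{|\alpha|}$. The two expressions differ by at most
$$\|h\|\Big(9^{-d}\sum_{j\ge1}9^{-j}+\sum_{j>d}9^{-j}\Big)\le9^{-d}\|h\|.$$
This proves (1) by induction.

The buffer is empty only at time zero, and then we read out the center, which is exact. Otherwise put $h^s=(\varphi_u\circ x_r)_s$ and define $f(r,u,L)_s=L(h^s)$. Lemma 2.2(2) gives $\|h^s\|\le3h^s(0)$, so
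$$L(h^s)\ge h^s(0)-\tfrac13\|h^s\|\ge0 .$$
Also $\sum_sL(h^s)=L(1)=1$. Thus $f$ takes values in $\Delta$.

By (1), the error in coordinate $s$ is at most $3\cdot9^{-d}h^s(0)$. On the other hand,
$$b(\tau)_s=h^s(z)\ge h^s(0)-\|h^s\|\sum_{j\ge1}9^{-j}\ge\tfrac58h^s(0).$$
The relative bound follows. Next-observation probabilities and expected rewards are linear in the belief, so evaluating them at $f(m)$ gives model error $O(9^{-d})$. ∎

### 3.3 Practical Considerations

The averaged guarantee has a direct meaning for sampling. After reading any trajectory, draw a hidden state from $f(m)$ and simulate the POMDP from it. Every future event then has its correct conditional probability up to a factor $1\pm5\cdot9^{-d}$, at every horizon. For nondegenerate two-state models, this task takes $\Theta(\log(1/\epsilon))$ bits if the history is read deterministically [5]. Randomizing while reading reduces this to $\log_2\log(1/\epsilon)+O(1)$ bits.

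There are three limitations. First, the constant is exponential in $\ell$. Second, a single memory state need not give an accurate belief, so the theorem says nothing about the return of a policy that acts on $m$.

Third, some forgetting is necessary. Consider a fixed hidden bit seen through symmetric noise. Powers of a $k$-state stochastic matrix converge along multiples of $k!$. So after $i\cdot k!$ zeros followed by $j\cdot k!$ ones, the memory distribution has a single limit as $i,j\to\infty$. The belief, however, depends on $i-j$. The model error therefore stays bounded away from zero for every size.

## 4 Lower Bounds for Almost Every POMDP

The beliefs of a POMDP may concentrate near a fractal of very small dimension, and one might expect this to lower the exponent $n-1$. This section shows that typically it does not.

### 4.1 Nondegenerate POMDPs

**Definition 4.1.** A positive POMDP is *nondegenerate* if it has two letters with the same action whose matrices $T_1,T_2$ satisfy the following conditions.

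- (N1) Both are invertible and have positive entries.
- (N2) The diagonal matrix $T_1^{-1}T_2$ has distinct diagonal entries.
- (N3) For each of the two matrices, the eigenvalues, listed with multiplicity, satisfy no relation $\prod_i\lambda_i^{\nu_i}=1$ with $\nu\in\mathbb Z^n\setminus\{0\}$.

**Lemma 4.2.** *If $|O|\ge2$, then Lebesgue almost every choice of $(P,\Phi)$ is nondegenerate. In a nondegenerate POMDP, $T_1$ and $T_2$ have no common invariant subspace other than $0$ and $\mathbb C^n$, whether they act on rows or on columns.*

*Proof.* Fix an action and two observations. Positivity, (N1) and (N2) fail only on zero sets of nonzero polynomials.

For (N3), split $\nu=\nu^+-\nu^-$ into its positive and negative parts. The product of $\lambda^{\nu^+}-\lambda^{\nu^-}$ over all orderings of the eigenvalues is symmetric, so it is a polynomial in the matrix entries. It is nonzero at a diagonal matrix of distinct primes. Hence the matrices violating (N3) form a null set.

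For invertible $P_a$ and a positive vector $\phi$, the map $(P_a,\phi)\mapsto T=P_a\operatorname{diag}\phi$ is a diffeomorphism onto an open set of matrices. Indeed, $\phi$ is recovered from $T^{-1}\mathbf 1=(1/\phi_s)_s$. So the parameters violating (N3) also form a null set.

A common invariant subspace is invariant under $T_1^{-1}T_2$. By (N2) it is spanned by coordinate vectors. A positive matrix preserves no such subspace other than $0$ and $\mathbb C^n$. ∎

For the rest of Section 4 the POMDP is nondegenerate, and the lower bounds use only words in the letters $1,2$. Choose $\kappa\in(0,1)$ so that every entry of $T_i$ is at least $\kappa$ times every other entry of $T_i$. Lemma 2.2 then applies both to the $T_i$ and to their transposes.

### 4.2 Limit Beliefs Control Holomorphic Functions

In this subsection, $(B_1,B_2)$ is either $(T_1,T_2)$ or $(T_1^\top,T_2^\top)$, and $\varphi_w$ is defined from this pair. Its *limit set* is the compact set
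$$X=\bigcap_{j\ge1}\ \bigcup_{|w|=j}\varphi_w(\Delta).$$
It satisfies $\varphi_i(X)\subseteq X$. It contains the normalized left Perron vector $p$ of $B_1$.

**Lemma 4.3.** *If a function is holomorphic near $p$ in $\Omega$ and vanishes on $X$ there, then it vanishes identically near $p$.*

*Proof.* Let $\xi_0,\dots,\xi_D$ be a basis of right eigenvectors of $B_1$, with $\xi_0$ the positive Perron vector. The functions $z_i=x\xi_i/x\xi_0$, $1\le i\le D$, are defined on $\Delta$ and are local coordinates centered at $p$. The map $\varphi_1$ multiplies $z_i$ by an eigenvalue ratio $\omega_i$ with $0<|\omega_i|<1$. By (N3) the numbers $\omega^\alpha$ are distinct.

Write the function as $\sum_\alpha F_\alpha z^\alpha$. Let $z$ be the coordinates of any point of $X$. For large $j_0$, the numbers $a_\alpha=F_\alpha z^\alpha(\omega^\alpha)^{j_0}$ are absolutely summable, and $\sum_\alpha a_\alpha(\omega^\alpha)^j=0$ for all $j\ge0$. So the meromorphic function $\sum_\alpha a_\alpha/(1-\omega^\alpha t)$ vanishes for $|t|<1$, and hence everywhere. Its residues show that every $a_\alpha$ is zero.

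If some $F_\alpha\ne0$, it follows that $z^\alpha$ vanishes on $X$. Then $X$ lies in a finite union of proper linear subspaces. We rule this out.

Finite unions of subspaces are closed under intersection and satisfy the descending chain condition. So there is a smallest one, $W$, containing $X$. Since $WB_i^{-1}$ also contains $X$, we have $WB_i\subseteq W$. The chain condition and invertibility give equality. Thus $B_i$ permutes the maximal subspaces of $W$, and some power of $B_i$ preserves each of them. By (N3) this power has distinct eigenvalues, so $B_i$ is a polynomial in it. Each maximal subspace is therefore invariant under both $B_1$ and $B_2$. Lemma 4.2 gives $W=\mathbb C^n$. ∎

Next we make this uniqueness quantitative. The strategy is to repeatedly pass to a piece on which a doubling index is halved, as in propagation of smallness for elliptic equations [13]. We use two published facts about plurisubharmonic (psh) functions on a domain, where the constant $-\infty$ is excluded.

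- **Compactness** [8, Chapters III and IV]. A sequence of nonpositive psh functions either tends to $-\infty$ uniformly on compact sets, or has a subsequence converging in $L^1_{\rm loc}$ to a psh function.
- **Siu's theorem** [15]. The Lelong number of a psh function $\chi$ at $x$ is $\lim_{t\to0}(\sup_{B(x,t)}\chi)/\log t$. For each $c>0$, the points where it is at least $c$ form a proper analytic subset of the domain.

**Lemma 4.4.** *There are an open set $U$ with $X\subset U\subset\Omega$ and an exponent $\theta\in(0,1]$ with the following property. If $F$ is holomorphic on $\Omega$, with $|F|\le1$ on $\Omega$ and $|F|\le\epsilon$ on $X$, then $|F|\le\epsilon^\theta$ on $U$.*

*Proof.* Choose $\ell$ with $6\rho^\ell<\kappa/2$, and call words of length $\ell$ blocks. Let $U$ be the union of $\varphi_u(\Omega)$ over all blocks $u$. It is open because the matrices are invertible. By Lemma 2.2(3) its closure is a compact subset of $\Omega$.

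*Step 1. There is an integer $J$ such that every psh $\chi\le0$ with $\sup_U\chi\ge-1$ has $\sup_{\varphi_w(\Omega)}\chi>-j/2$ for some word $w$ of $j$ blocks, $1\le j\le J$.*

Otherwise take a counterexample for each $J$. By compactness a subsequence converges to a psh function $\chi$. For every $j$ and every word $w$ of $j$ blocks, $\chi\le-j/2$ almost everywhere on $\varphi_w(\Omega)$. By the submean inequality this holds everywhere on that open set.

Let $x\in X$. For each $j$, write $x=\varphi_w(\bar x)$ with $\bar x\in\Delta$ and $w$ a word of $j$ blocks. If $e\mathbf 1=0$, then
$$\big(\bar x+(\bar xB_w\mathbf 1)\,eB_w^{-1}\big)B_w=(\bar xB_w\mathbf 1)(x+e).$$
The perturbation of $\bar x$ on the left has norm at most $C^j\|e\|_1$. After normalizing, this shows that $\varphi_w(\Omega)$ contains the ball of radius $c^j$ about $x$, for a constant $c\in(0,1)$.

So $\chi$ has Lelong number at least $1/(2\log(1/c))$ at every point of $X$. By Siu's theorem $X$ lies in a proper analytic subset of $\Omega$, which contradicts Lemma 4.3.

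*Step 2. For a psh function $\chi$ that is bounded above, put $N(\chi)=\sup_\Omega\chi-\sup_U\chi$. Then some nonempty word $w$ of blocks satisfies*
$$N(\chi\circ\varphi_w)\le\tfrac12N(\chi),\qquad \sup_\Omega\chi\circ\varphi_w\ge\sup_\Omega\chi-\tfrac J2N(\chi).$$

If $N(\chi)=0$, then $\chi$ is constant by the maximum principle, and any block works. Otherwise normalize so that $\sup_\Omega\chi=0$ and $N(\chi)=1$. Take the word of $j$ blocks from Step 1. Let $w_i$ be its suffix of $i$ blocks, and put $s_i=\sup_\Omega\chi\circ\varphi_{w_i}$. Then
$$0=s_0\ge s_1\ge\dots\ge s_j>-j/2,$$
so $s_i-s_{i+1}<1/2$ for some $i<j$. Since $\varphi_{w_{i+1}}(\Omega)\subseteq\varphi_{w_i}(U)$, we get $N(\chi\circ\varphi_{w_i})<1/2$. In particular $i\ne0$, and $w_i$ is the required word.

*Step 3.* Assume $F\not\equiv0$, and apply Step 2 repeatedly, starting from $\chi=\log|F|$. This gives words $w$, each a proper suffix of the next, with
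$$\sup_{\varphi_w(\Omega)}\chi\ge\sup_\Omega\chi-JN(\chi)\ge J\sup_U\chi .$$
The last inequality uses $\sup_\Omega\chi\le0$. The sets $\varphi_w(\Omega)$ shrink to the common point of the nested compact sets $\varphi_w(\Delta)$, which lies in $X$. Upper semicontinuity gives $\log\epsilon\ge J\sup_U\chi$. Take $\theta=1/J$. ∎

Together with a barycentric spanner [1], this extends low-dimensional approximations from $X$ to an open set.

**Lemma 4.5.** *Let $\mathcal F$ be a family of holomorphic functions on $\Omega$, each bounded by 1. Suppose that on $X$ they all lie within $\epsilon$ of one space of dimension at most $k$. Then on $U$ they all lie within $(2k+1)\epsilon^\theta$ of one space spanned by at most $k$ members of $\mathcal F$.*

*Proof.* Choose an approximant $\tilde F$ on $X$ for each $F\in\mathcal F$. These form a bounded subset of a finite-dimensional space. Among them choose a basis $\tilde F_1,\dots,\tilde F_j$ of their span whose determinant, in absolute value, is at least half the supremum. Cramer's rule gives $\tilde F=\sum_ic_i\tilde F_i$ with $|c_i|\le2$. The function $F-\sum_ic_iF_i$ is bounded by $(2k+1)\epsilon$ on $X$ and by $2k+1$ on $\Omega$. Divide by $2k+1$ and apply Lemma 4.4. ∎

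### 4.3 Stochastic Memory - Model

**Theorem 4.6.** *In a nondegenerate POMDP, every stochastic memory with model error at most $\epsilon$ has at least $c\log^{n-1}(1/\epsilon)$ states.*

The proof uses a small memory to build a low-rank approximation of the normalizing factor in Bayes' rule,
$$K(x,y)=\frac1{x\cdot y},\qquad x\cdot y=\sum_sx_sy_s .$$
It then shows that $K$ has no such approximation.

*Proof.* Let the memory have $k$ states. We may assume $k\le\log^D(1/\epsilon)$. Write $X,U,p$ for the objects of Section 4.2 attached to $(T_1,T_2)$, and $Y,V,q$ for those attached to the transposes. Let $\theta$ be the smaller of the two exponents.

*Step 1: pass to an open set of beliefs.* By Lemma 4.2, one of the columns $T_1\mathbf 1,T_2\mathbf 1$ is not a multiple of $\mathbf 1$. Call it $g$. Then $xg$ is a next-observation probability. For nonempty $v$ put
$$F_v(x)=\frac{xT_vg}{xT_v\mathbf 1}.$$
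By Lemma 2.2, $|F_v|\le3$ on $\Omega$, and $X$ lies in the closure of the reachable beliefs. Lemmas 2.1 and 4.5 give a space $E$, spanned by at most $k$ of the $F_v$, that approximates every $F_v$ within $Ck\epsilon^\theta$ on $U$.

These functions are homogeneous of degree zero, so the same estimate holds on a neighborhood of $p$ in $\mathbb C^n$. Let $E'$ be the span of the first partial derivatives of members of $E$. Its dimension is at most $nk$. By Cauchy's estimate, every first partial derivative of every $F_v$ is within $Ck\epsilon^\theta$ of $E'$ on a fixed smaller ball $U_0\subset\mathbb C^n$ about $p$.

The vector $p$ is a nonnegative combination of rows of $T_1$, so $\min p\ge\kappa\max p$. Lemma 2.2(1) gives $|p\cdot y|\ge\kappa/(2n)$ for $y\in\Omega$. Shrink $U_0$ so that $|x\cdot y|\ge\kappa/(4n)$ on $U_0\times\Omega$. Then $K$ is bounded and Lipschitz there.

*Step 2: remove the numerator.* Choose a row $\zeta$ with $\zeta\mathbf 1=0$ and $\zeta g=1$. The derivative of $F_v$ in the direction $\zeta T_v^{-1}$ is exactly $1/(xT_v\mathbf 1)$. This direction has norm at most $C\Lambda^{|v|}$ for a constant $\Lambda>1$.

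Put $y_v=T_v\mathbf 1/\|T_v\mathbf 1\|_1$. Since $\|T_v\mathbf 1\|_1\le n$, the function $K(\cdot,y_v)$ is within $Ck\Lambda^{|v|}\epsilon^\theta$ of $E'$ on $U_0$.

The point $y_v$ is the image of the uniform distribution under the transposed system, along the reversal of $v$. By Lemma 2.2(3), every $y\in Y$ is within $12\rho^j$ of some $y_v$ with $|v|=j$. Take $j=\lceil\theta\log(1/\epsilon)/(2\log\Lambda)\rceil$. Then on $U_0$, every $K(\cdot,y)$ with $y\in Y$ is within
$$C(k\Lambda^j\epsilon^\theta+\rho^j)\le Ck\epsilon^{\theta_1}$$
of $E'$, for a constant $\theta_1>0$.

*Step 3: pass to an open set in the second variable.* We have approximated $K$ on $U_0\times Y$ by a sum of at most $nk$ products of a function of $x$ and a function of $y$. So on $Y$, the functions $K(x,\cdot)$ with $x\in U_0$ lie within $Ck\epsilon^{\theta_1}$ of one space of dimension at most $nk$.

Rescale by a constant and apply Lemma 4.5 to the transposed system. We obtain a space $E''$, spanned by at most $nk$ of these functions, that approximates all of them within $Ck^2\epsilon^{\theta_2}$ on $V$, where $\theta_2=\theta\theta_1$. By homogeneity the same holds, with a larger $C$, on a fixed ball $V_0\subset\mathbb C^n$ about $q$.

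*Step 4: count monomials.* Since $p\cdot q>0$, the pairing between $\{x:x\cdot q=0\}$ and $\{y:p\cdot y=0\}$ is nondegenerate. Choose bases $p_1,\dots,p_D$ and $q_1,\dots,q_D$ of these spaces with $p_i\cdot q_i=-p\cdot q$ and $p_i\cdot q_{i'}=0$ for $i\ne i'$. For $z,z'$ on the unit torus in $\mathbb C^D$, put
$$x=p+\delta\sum_iz_ip_i,\qquad y=q+\delta\sum_iz'_iq_i .$$
Fix $\delta>0$ so small that $x\in U_0$, $y\in V_0$ and $D\delta^2<1$. Then
$$(p\cdot q)K(x,y)=\frac1{1-\delta^2\,z\cdot z'}=\sum_\alpha\frac{|\alpha|!}{\alpha!}\,\delta^{2|\alpha|}z^\alpha z'^\alpha .$$

Work in $L^2$ of the torus in the variable $z'$, with its uniform probability measure. Let $\Pi$ be the orthogonal projection onto the restriction of $E''$. Apply $I-\Pi$ to the last display, multiply by $z^{-\alpha}$, and average over $z$. This gives
$$\|(I-\Pi)z'^\alpha\|_2\le Ck^2\epsilon^{\theta_2}\delta^{-2|\alpha|}.$$
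As $k\le\log^D(1/\epsilon)$, for small $\epsilon$ the right side is at most $1/2$ whenever $|\alpha|\le d=\lfloor c\log(1/\epsilon)\rfloor$. The monomials are orthonormal, so
$$nk\ge\operatorname{tr}\Pi\ge\sum_{|\alpha|\le d}\|\Pi z'^\alpha\|_2^2\ge\frac34\binom{d+D}{D}.$$
The theorem follows. ∎

### 4.4 Deterministic Memory - Model

For comparison we record the deterministic cost. The upper bound is standard, and the two-state lower bound is essentially in [5].

**Proposition 4.7.** *In a nondegenerate POMDP, the smallest deterministic memory with model error at most $\epsilon$ has $(1/\epsilon)^{\Theta(1)}$ states.*

*Proof.* By Lemma 2.2(3), applied to all letters, a history window of length $O(\log(1/\epsilon))$ suffices.

Conversely, suppose two trajectories, with beliefs $b$ and $b'$, end in the same memory state and observation. After any common continuation their next-observation probabilities differ by at most $2\epsilon$. Multiplying conditional probabilities gives $|(b-b')T_v\mathbf 1|\le2|v|\epsilon$. By Lemma 4.2, finitely many columns $T_v\mathbf 1$ span the whole space. Hence $\|b-b'\|_1\le C\epsilon$.

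The left Perron vectors of $T_1$ and $T_2$ differ, again by Lemma 4.2. So for large $\ell$ the compact sets $\varphi_{1^\ell}(\Delta)$ and $\varphi_{2^\ell}(\Delta)$ are disjoint. Both maps have Lipschitz inverses on these images. Consider the $2^j$ words made of $j$ blocks, each $1^\ell$ or $2^\ell$. Looking at the last block where two words differ shows that their beliefs are at least $c^j$ apart. Thus $|M||O|\ge2^j$ whenever $c^j>C\epsilon$. ∎

## 5 The Abstraction Hierarchy

### 5.1 An Exact Model With Expensive Values - Model and $Q^*$

For deterministic abstractions, preserving the model implies preserving $Q^*$ [12], and [9, Section 4] states this implication for memory functions. The following counterexample shows that it fails for stochastic memory, even if the size may grow by any power of $\log(1/\epsilon)$. The cause is that Bayes' rule is analytic, whereas maximizing over actions creates corners.

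**Theorem 5.1.** *There is a positive POMDP with six states, three observations and two actions with the following properties, for every $\gamma\in(0,1)$.*

- *A two-state stochastic memory has model error zero.*
- *Every stochastic memory with $Q^*$ error at most $\epsilon$ has at least $c\,\epsilon^{-\log2/\log6}$ states.*

*Proof.* The states are pairs $(s,j)$ with $s\in\{\pm1\}$ and $j\in\{-1,0,1\}$. The agent observes $j$. An action is a guess $a\in\{\pm1\}$, with reward $as$. As throughout, rewards are not part of the trajectory. Regardless of the action, the next state is $(s',j')$ with probability
$$\frac16\Big(1+s'\Big(\frac{2s}3+\frac{j'}6\Big)\Big)\ge\frac1{36}.$$
Initially $j=0$ and $s$ is uniform.

*The model.* The next observation is uniform and independent of $s$. Let the memory hold a sign $m$, initially uniform. On seeing $j'$, it moves to $m'$ with probability $\frac12(1+m'(2m/3+j'/6))$. Then $m$ has the conditional law of $s$ given $\tau$. A uniform $f_P$ and the readout $f_R=am$ have zero error.

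*The values.* Put $y=2\,\mathbb E[s|\tau]$. Observation $j$ sends $y$ to $(2y+j)/3$. The images of $[-1,1]$ under these three contractions cover $[-1,1]$, so the reachable values of $y$ are dense in that interval. Guesses do not affect the dynamics, and therefore
$$Q^*(\tau,+1)=Q(y):=\frac y2+\frac12\sum_{t\ge1}\gamma^t\,\mathbb E\big[\,|y_t|\ \big|\ y_0=y\big].$$
This is a sum of convex functions, one of which is $\gamma|y|/9$. So $Q$ is convex, and its slope jumps at $0$ by some $\Gamma\ge2\gamma/9$.

*Moving the corner.* Let $N\ge1$ and let $l$ be an integer with $|l|<2^N$. Choose $j\in\{-1,0,1\}$ so that 3 divides $l+j2^{N-1}$. This observation sends $l/2^N$ into $2^{-(N-1)}\mathbb Z\cap(-1,1)$. Repeating this, we find a word of length $N$ that sends $l/2^N$ to $0$. It acts as
$$y\mapsto(2/3)^N(y-l/2^N).$$
Put $h=3^{-N}$. Evaluate at $y=i/2^N$ and apply Lemma 2.1. If a $k$-state memory has $Q^*$ error at most $\epsilon$, then the matrix
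$$Q\big((i-l)h\big),\qquad |i|\le2^N,\quad|l|<2^N,$$
is entrywise within $\epsilon$ of a matrix of rank at most $k$.

*Bounding the rank.* Take second differences in $i$. This produces a square matrix $G$ of order $2^{N+1}-1$, entrywise within $4\epsilon$ of a matrix $\tilde G$ of rank at most $k$. By convexity $G$ is nonnegative, and its diagonal entries are at least $\Gamma h$.

Each column sum of $G$ telescopes to $h$ times a difference of two chord slopes of $Q$, both taken inside $[-2(2/3)^N,2(2/3)^N]$. These intervals shrink to $0$, so for large $N$ every column sum is at most $\frac32\Gamma h$. Each diagonal entry thus exceeds the sum of the other entries in its column by at least $\Gamma h/2$.

If $\epsilon\le\Gamma6^{-N}/16$, then passing from $G$ to $\tilde G$ changes each column by less than $\Gamma h/2$ in $\ell_1$ norm. So $\tilde G$ is strictly diagonally dominant by columns, and hence invertible. This gives $k\ge2^{N+1}-1$. Taking the largest admissible $N$ completes the proof. ∎

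### 5.2 Classes Defined by Memory Growth

Ivanov [9] finds few implications between POMDP classes defined by the existence of a memory function, and suggests looking more closely at memory size. Growth rates give such a refinement. Theorem 3.1, Lemma 4.2, Theorem 4.6 and Proposition 4.7 combine as follows.

**Corollary 5.2.** *Fix $n\ge2$, $|A|\ge1$ and $|O|\ge2$. For almost every $(P,\Phi)$, and for all rewards and initial distributions, the smallest stochastic memory with model error at most $\epsilon$ has $\Theta(\log^{n-1}(1/\epsilon))$ states. The smallest deterministic one has $(1/\epsilon)^{\Theta(1)}$ states.*

Let $\mathcal C_j$ be the class of POMDPs in which $O(\log^j(1/\epsilon))$ stochastic states achieve model error $\epsilon$. Then
$$\mathcal C_0\subsetneq\mathcal C_1\subsetneq\mathcal C_2\subsetneq\cdots .$$
The union contains every positive finite POMDP, and almost every $n$-state POMDP first appears at level $n-1$. Although the classes are defined only through predictions, they recover the number of hidden states of a typical environment.

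## 6 Conclusion

In almost every finite POMDP, stochastic memory is exponentially smaller than deterministic memory with the same model error. A short buffer and one random signed monomial achieve the optimal size, up to a constant factor. The saving need not carry over to optimal values, which can require polynomially many states even when two states model the environment exactly.

Two questions remain open here. One is whether the gap between model error and $Q^*$ error occurs on a set of POMDPs of positive measure. The other is how the constant in Theorem 3.1 must depend on the speed of forgetting.
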